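# Discrete minimax kernels for estimating count data distributions

Claude

*Autonomous unpublished manuscript*

**Abstract** The discrete optimal kernel of Senga Kiessé and Durrieu minimises an approximation of the mean integrated squared error, among symmetric kernels with prescribed support and variance. We study the exact error, maximised over the probability mass functions on $\mathbb Z^d$ whose discrete Laplacian has $\ell^2$-norm at most $L$. For fixed $d$ and sample size $n\to\infty$, we determine two minimax risks with their exact constants, uniformly in $L>0$. The first is taken over all deterministic non-negative kernels, including asymmetric and target-dependent ones, and is attained by an explicit truncated parabola. The second is taken over all estimators. When $nL^2\to t\in(0,\infty)$, the two risks are equivalent if and only if $t\ge 2d(2d-1)$. For $d=1$, the supremum of their limiting ratio is $\{(9\pi/8)^4/100\}^{1/5}\approx1.093$. A data-driven probability mass function attains the second risk simultaneously for all $L\ge\exp(-n^{1/100})$.

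**Keywords** Discrete kernel · Minimax risk · Pinsker constant · Squared error

**Mathematics Subject Classification (2010)** 62G07 · 62C20 · 62G20

## 1 Introduction

A probability mass function (pmf) $f$ on the integers can be estimated by the observed frequencies, or by averaging these frequencies over neighbouring points with a discrete kernel. Many such kernels exist (Aitchison and Aitken, 1976; Wang and van Ryzin, 1981; Kokonendji and Senga Kiessé, 2011). Several are quadratic (Rajagopalan and Lall, 1995; Chu et al., 2017), by analogy with the continuous kernel of Epanechnikov (1969).

Senga Kiessé and Durrieu (2020, 2024) asked which discrete kernel is optimal, and their answer is implemented in the package of Durrieu et al. (2026). Their Theorem 1 gives the kernel on $\{-k,\dots,k\}$ with the smallest sum of squares for a prescribed variance. This criterion comes from a truncated expansion of the mean integrated squared error (MISE). The theorem does not determine the support or the variance, and it makes no comparison with asymmetric kernels or with other estimators.

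Comparisons with all estimators are available at the level of rates. Hall and Titterington (1987) showed that the optimal rate for smooth multinomial probabilities is the better of the frequency rate and the continuous non-parametric rate. Burman (1987) obtained related results, and Norets and Pelenis (2018) treated multivariate distributions. Exact constants are known for continuous densities in Sobolev classes (Pinsker, 1980; Efroimovich and Pinsker, 1983), where they can be attained adaptively (Dalelane, 2005; Rigollet and Tsybakov, 2007). Efromovich (2011) adds discrete variables with a fixed support. To our knowledge, no exact constant is known in the passage from the frequency regime to the continuous one. This is the regime in which the kernel covers a few integers and its discreteness matters.

This work gives the exact constants over discrete Sobolev classes of order two, in any fixed dimension, with a relative error that tends to zero uniformly in the radius of the class. We obtain them both for deterministic non-negative kernels and for all estimators (Theorem 1). In dimension one, this determines the support and bandwidth with which the kernel of Senga Kiessé and Durrieu is minimax among non-negative kernels (Proposition 1). It also shows that their three-point kernel, suitably tuned, is asymptotically minimax among *all* estimators exactly when its bandwidth is at most $3/4$ (Theorem 2). Theorem 3 removes the need to know the radius, unless the radius is exponentially small.

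## 2 Discrete associated kernels

Let $X_1,\dots,X_n$ be independent observations with pmf $f$ on $\mathbb Z^d$. We call *non-negative kernel* any deterministic function $A:\mathbb Z^d\times\mathbb Z^d\to[0,\infty)$. It defines the estimator
$$\tilde f_A(x)=\frac1n\sum_{i=1}^nA(x,X_i).$$
Every discrete associated kernel $K_{x,h}(y)$ with a deterministic bandwidth is of this form. We impose no symmetry, normalisation or support condition. If $A(x,y)=K(x-y)$, the estimator is written $\tilde f_K=K*\tilde f_D$, where $\tilde f_D$ is the frequency estimator. We also use this notation for signed $K$.

The symbols $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ refer to $\ell^2(\mathbb Z^d)$. We put $\hat u(\theta)=\sum_xu(x)e^{-\mathrm i\theta\cdot x}$, and $\int$ without limits is the integral for the uniform probability on $[-\pi,\pi]^d$. The discrete Laplacian is
$$\Delta u=\sum_{|e|=1}\nabla_eu,\qquad \nabla_eu(x)=u(x+e)-u(x).$$
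It has multiplier $-\lambda$, where $\lambda(\theta)=\sum_{i=1}^d(2-2\cos\theta_i)$. Thus
$$4|\theta|^2/\pi^2\le\lambda\le\min(|\theta|^2,4d),\qquad \int\lambda=2d,\qquad\int\lambda^2=4d^2+2d .$$
The letter $C$ denotes positive constants depending only on $d$. We write $u\asymp v$ when $u/C\le v\le Cu$.

### 2.1 Examples

*Example 1* For $d=1$, an integer $k\ge1$ and $3(k-1)/(5k)<h<1$, the kernel of Senga Kiessé and Durrieu (2020, Theorem 1) is
$$K_{k,h}(j)=\frac{15(1-h)}{(2k+1)(4k^2+4k-3)}\left(\frac{3k^2+3k-1}5-j^2\right)+\frac h{2k+1},\qquad|j|\le k .$$
Its variance is $hk(k+1)/3$. For $k=1$, its weights are $(h/3,\,1-2h/3,\,h/3)$.

*Example 2* The binomial kernel and the asymmetric triangular kernels (Kokonendji and Senga Kiessé, 2011; Kokonendji and Zocchi, 2010) are non-negative kernels in the above sense. A kernel defined only on $\mathbb N$ is extended by zero.

### 2.2 Mean integrated squared error

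Put $\mathrm{MISE}(\tilde f,f)=\mathbb E\|\tilde f-f\|^2$. For $K\in\ell^2$, we have the exact formula
$$\mathrm{MISE}(\tilde f_K,f)=\|K*f-f\|^2+\frac{\|K\|^2-\|K*f\|^2}n. \tag{1}$$
The exact bias of the three-point kernel is $(h/3)\Delta f$. It is therefore natural to consider the classes
$$\mathcal F(L)=\{f\text{ pmf on }\mathbb Z^d:\ \|\Delta f\|\le L\},\qquad L>0,$$
and the minimax risks
$$\mathcal R_n^+(L)=\inf_{A\ge0}\sup_{f\in\mathcal F(L)}\mathrm{MISE}(\tilde f_A,f),\qquad \mathcal R_n(L)=\inf_{\tilde f}\sup_{f\in\mathcal F(L)}\mathrm{MISE}(\tilde f,f).$$
The second infimum is over all estimators, including those with a cross-validated bandwidth. In both, the estimator may depend on $n$ and $L$.

## 3 Discrete minimax kernels

For $t>0$, let $\rho=\rho_t>1$ and $c=c_t>0$ be the unique solutions of
$$\sum_{j\in\mathbb Z^d}|j|^2(\rho^2-|j|^2)_+=\frac{4d^2}t,\qquad\int\lambda\,(1/c-\lambda)_+=t. \tag{2}$$
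Both decrease with $t$. Define two kernels by
$$E_t(j)=\beta(\rho^2-|j|^2)_+,\qquad \hat P_t=(1-c\lambda)_+,$$
where $\beta$ makes $E_t$ a pmf. The first is a truncated parabola. The second is the lattice version of Pinsker's filter and may take negative values. Their values at the origin are denoted by
$$\Phi(t)=E_t(0),\qquad\Psi(t)=P_t(0)=\int(1-c\lambda)_+ .$$
For a pmf $K$, put $m(K)=(2d)^{-1}\sum_j|j|^2K(j)$.

**Lemma 1** *(i) Let $K\ge0$ have finite total mass $s$, and put $y(K)=(2d)^{-1}\sum_j\min(|j|^2,\rho^2)K(j)$. Then*
$$\|K\|^2+t\,y(K)^2=(2s-1)\Phi(t)+\|K-E_t\|^2+t\{y(K)-m(E_t)\}^2. \tag{3}$$
*In particular, $E_t$ is the only pmf minimising $\|K\|^2+t\,m(K)^2$, and the minimum is $\Phi(t)$.*

*(ii) The function $y\mapsto\int(1-y\lambda)_+^2+ty^2$ on $[0,\infty)$ is minimised only at $c_t$, and the minimum is $\Psi(t)$.*

**Proof.** By (2), $2d\beta=t\,m(E_t)$. Hence $\langle K,E_t\rangle=s\Phi(t)-t\,m(E_t)y(K)$. Taking $K=E_t$ gives $\|E_t\|^2=\Phi(t)-t\,m(E_t)^2$. Expanding $\|K-E_t\|^2$ now gives (3), and the last claim of (i) follows from $y(K)\le m(K)$.

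The function in (ii) is strictly convex, and (2) says that its derivative vanishes at $c$. Also $tc^2=\int c\lambda(1-c\lambda)_+$, which gives the value of the minimum. ■

Consequently $\Phi$ and $\Psi$ are non-decreasing and concave, hence continuous, and $\Psi(at)\le a\Psi(t)$ for $a\ge1$. We can now state the main result.

**Theorem 1** *Fix $d\ge1$. There is a constant $C$ such that, for all $n\ge1$ and all $L>0$, with $t=nL^2$ and $\delta=n^{-1/(4d+8)}$,*
$$(1-C\delta)\frac{\Phi(t)}n\le\mathcal R_n^+(L)\le\sup_{f\in\mathcal F(L)}\mathrm{MISE}(\tilde f_{E_t},f)\le\frac{\Phi(t)}n, \tag{4}$$
$$(1-C\delta)\frac{\Psi(t)}n\le\mathcal R_n(L)\le\sup_{f\in\mathcal F(L)}\mathrm{MISE}(\tilde f_{P_t},f)\le\frac{\Psi(t)}n. \tag{5}$$
*The same bounds hold if $\mathcal F(L)$ is restricted to pmf with finite support in $\mathbb N^d$.*

The proof is given in Appendices A.1–A.3.

*Remark 1* Since $C$ does not depend on $L$, the theorem covers three regimes at once.

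- If $t\to\infty$, for instance when $L$ is fixed, both constants tend to 1 and the frequency estimator is asymptotically minimax.
- If $t\to0$, the radius $\rho_t$ diverges and both constants have order $t^{d/(d+4)}$, as for continuous densities.
- If $t$ has a finite positive limit, the support of $E_t$ stays bounded and the constants depend on the lattice.

The third regime occurs in ordinary examples. The Poisson pmf with mean 2 has $\|\Delta f\|^2\approx0.047$. The sample sizes from 15 to 500 simulated by Senga Kiessé and Durrieu (2020) then give values of $t$ from about 0.7 to 24.

**Case of dimension one.** Put
$$\tau_1=\infty,\qquad\tau_k=\frac{60}{k(k^2-1)(4k^2-1)}\quad(k\ge2),\qquad\gamma_k=\frac{k(k+1)(4k^2-1)(2k+3)}{180}.$$

**Proposition 1** *Let $d=1$. If $\tau_{k+1}\le t<\tau_k$, then $E_t=K_{k,h}$ with $h=1/(1+\gamma_kt)$. The bandwidths obtained in this way are exactly those with*
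$$\frac{3(k-1)}{5k}<h\le\frac{3(k+2)}{5(k+1)}.$$
*For every larger $h<1$, some symmetric pmf has the same variance as $K_{k,h}$ and a strictly smaller sum of squares.*

The proof is given in Appendix A.4. By Theorem 1, with this choice of $(k,h)$, no deterministic non-negative kernel improves on the maximal MISE of $K_{k,h}$ over $\mathcal F(L)$ to first order.

## 4 Non-parametric minimax estimator

### 4.1 Comparison of non-negative kernels with all estimators

**Theorem 2** *Let $t_d=2d(2d-1)$.*

*(i) If $t\ge t_d$, then $E_t=P_t$. This kernel has weight $c=2d/(t+4d^2+2d)$ at each of the $2d$ neighbours of the origin, and its remaining mass at the origin. Moreover*
$$\Phi(t)=\Psi(t)=\frac{t+2d}{t+4d^2+2d}.$$

*(ii) If $0<t<t_d$, then $\Psi(t)<\Phi(t)$.*

*(iii) If $d=1$, then for every $t>0$*
$$\frac{\Phi(t)}{\Psi(t)}<\kappa:=\left\{\frac{(9\pi/8)^4}{100}\right\}^{1/5}\approx1.093,$$
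*and the ratio tends to $\kappa$ as $t\to0$.*

The proof is given in Appendix A.5. Suppose that $nL^2\to t\in(0,\infty)$. Theorems 1 and 2 show that a deterministic non-negative kernel can be asymptotically minimax among all estimators if and only if $t\ge t_d$. For $d=1$ and $t\ge2$, the minimax kernel is $K_{1,h}$ with $h=6/(t+6)\le3/4$, and
$$n\mathcal R_n(L)\to\frac{t+2}{t+6}.$$

For $d=1$ and $t\le2$, the substitution $1/c=2-2\cos\omega$, with $0<\omega\le\pi$, gives
$$t=\frac2\pi\{(2+\cos\omega)\sin\omega-(1+2\cos\omega)\omega\},\qquad\Psi(t)=\frac{\sin\omega-\omega\cos\omega}{\pi(1-\cos\omega)}.$$
Table 1 lists some values.

**Table 1** Minimax constants in dimension one

| $\omega$ | $t$ | $k$ | $h$ | $\Phi(t)$ | $\Psi(t)$ | $\Phi/\Psi$ |
|---|---|---|---|---|---|---|
| $\pi$ | 2 | 1 | 0.750 | 0.500 | 0.500 | 1 |
| $2\pi/3$ | 0.827 | 1 | 0.879 | 0.414 | 0.406 | 1.020 |
| $\pi/2$ | 0.273 | 2 | 0.511 | 0.340 | 0.318 | 1.067 |
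| $\pi/3$ | 0.045 | 3 | 0.514 | 0.235 | 0.218 | 1.080 |

### 4.2 Data-driven estimator

Let $\eta=n^{-1/100}$, and let $P_\infty$ be the Dirac kernel. Consider the finite family
$$\mathcal K=\{P_\infty\}\cup\{P_\tau:\ \tau=\eta^{-1}(1+\eta)^{-i},\ i\in\mathbb N,\ i\le\eta^{-3}\}.$$
Let $\tilde K\in\mathcal K$ minimise
$$U_K=\|K*\tilde f_D-\tilde f_D\|^2+\frac{2K(0)}n .$$
This criterion is of Mallows type and is close to least squares cross-validation. Finally, put $\tilde f^{\,\star}=(\tilde K*\tilde f_D-\nu)_+$, where the constant $\nu\ge0$ makes the total mass equal to one. This correction is the usual projection on the set of pmf (cf. Gajek, 1986).

**Theorem 3** *Fix $d\ge1$. The estimator $\tilde f^{\,\star}$ is a well-defined pmf that does not depend on $L$. As $n\to\infty$, uniformly in $L\ge\exp(-n^{1/100})$,*
$$\sup_{f\in\mathcal F(L)}\mathrm{MISE}(\tilde f^{\,\star},f)\le\{1+O(n^{-1/100})\}\frac{\Psi(nL^2)}n .$$

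The proof is given in Appendix A.6. If $nL^2\to t\in(0,t_d)$, the maximal risk of this estimator is thus smaller, to first order, than that of every deterministic non-negative kernel, even one tuned with the knowledge of $L$.

## 5 Concluding comments

Over the classes $\mathcal F(L)$, the discrete parabola is asymptotically minimax among all deterministic non-negative kernels. Above an explicit threshold for $nL^2$, it is asymptotically minimax among all estimators. These statements concern maximal risks, and they do not rank kernels at an individual pmf. We have not optimised the remainder exponents, and the grid of Section 4.2 is designed for the proof rather than for small samples. The analogue of Theorem 2(iii) for $d\ge2$ is not treated here.

## A Appendices: Proofs

### A.1 Upper bounds and preliminary estimates

**Upper bounds.** If $|1-\hat K|\le y\lambda$, then (1) and Parseval's identity give, on $\mathcal F(L)$,
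$$\mathrm{MISE}(\tilde f_K,f)\le\|K*f-f\|^2+\frac{\|K\|^2}n\le\frac{\|K\|^2+ty^2}n. \tag{6}$$
The kernel $P_t$ satisfies this condition with $y=c$.

The kernel $E_t$ is invariant under sign changes and permutations of the coordinates. We have $1-\prod a_i\le\sum(1-a_i)$ for $a_i\in[-1,1]$, and $1-\cos(l\omega)\le l^2(1-\cos\omega)$ for integers $l$. Therefore
$$0\le1-\hat E_t(\theta)=\sum_jE_t(j)\Big(1-\prod_i\cos(j_i\theta_i)\Big)\le m(E_t)\lambda(\theta). \tag{7}$$
Lemma 1 now gives the upper bounds in (4) and (5).

**Orders of magnitude.** By (7), $|\hat E_t|\ge(1-m(E_t)\lambda)_+$, so Lemma 1 gives $\Psi\le\Phi$. Also $\int(1-y\lambda)_+^2\ge1-4dy$. Hence
$$1-4d^2/t\le\Psi(t)\le\Phi(t)\le1. \tag{8}$$
Put $b=\max(1,t^{-1/(d+4)})$. Then
$$\rho\asymp b,\qquad\Phi(t)\asymp\Psi(t)\asymp\|P_t\|^2\asymp b^{-d},\qquad\operatorname{supp}\hat P_t\subset\{|\theta|\le C/b\}. \tag{9}$$
Indeed, as $t\to0$, comparing sums with integrals in (2) gives $\rho^{d+4}\asymp1/t$ and $\Phi\asymp\rho^{-d}$. Since $\lambda\asymp|\theta|^2$, we also get $c^{-(d+4)/2}\asymp t$ and $\Psi\asymp\|P_t\|^2\asymp c^{-d/2}$. When $t$ is bounded away from zero, $b$, $\rho$ and $c$ are bounded, and (9) is immediate.

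**Setting for the lower bounds.** By enlarging $C$, we may assume that $n$ exceeds a constant depending only on $d$. Put
$$r=n^{1/(d+2)}=\delta^{-4},\qquad M=rb .$$
We shall use $\sqrt n=r^{d/2+1}$ and $b^{-d/2-2}\le\sqrt t$.

Fix a smooth non-zero function $W\ge0$ supported in $[0,1]^d$. Let $w(x)$ be proportional to $W(x/M)$, with $\|w\|=1$. Then $\|w\|_1\asymp M^{d/2}$, and
$$\|w\|_\infty\le CM^{-d/2},\qquad\|\nabla_ew\|_\infty\le CM^{-d/2-1},\qquad\|\Delta w\|_\infty\le CM^{-d/2-2}.$$
Consequently $\|\nabla_ew\|\le C/M$ and $\|\Delta w\|\le C/M^2$. Both $w^2$ and $g=w/\|w\|_1$ are pmf with finite support in $\mathbb N^d$, and
$$\|\Delta g\|+\|\Delta(w^2)\|\le CM^{-d/2-2}\le CL/r. \tag{10}$$
We also use the product rule
$$\Delta(wu)=w\Delta u+u\Delta w+\sum_{|e|=1}\nabla_ew\,\nabla_eu. \tag{11}$$

### A.2 Proof of Theorem 1: non-negative kernels

The classes increase with $L$, so by (8) it suffices to treat $t\le1/\delta$. Then
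$$\sqrt t\le\delta^{-1/2}b^{-d/2-2}. \tag{12}$$
Write $\Phi=\Phi(t)$. Let $A\ge0$ have risk at most $R$ at every $f\in\mathcal F(L)$ with finite support in $\mathbb N^d$. We may assume $nR\le\Phi$, and we must prove that $nR\ge(1-C\delta)\Phi$.

*Step 1: reduction to a convolution.* We use an averaging argument of Hunt–Stein type. Suppose all coordinates of $y$ are at least $M$. Some translate of $g$ is then supported in $\mathbb N^d$ and has its maximum at $y$. Considering the event $X_1=\dots=X_n=y$ shows that
$$A(x,y)\le1+(R/\|g\|_\infty^n)^{1/2}\quad\text{for all }x.$$
Put $A_N(x,y)=N^{-d}\sum_aA(x+a,y+a)$, the sum being over $a\in\{N,\dots,2N-1\}^d$. By the bound above, a subsequence converges pointwise. Since $A_N(x+e,y+e)-A_N(x,y)\to0$, the limit has the form $K(x-y)$ with $K\ge0$.

Let $f\in\mathcal F(L)$ have finite support. For large $N$, its translates by these vectors $a$ are supported in $\mathbb N^d$. By convexity, the risk of $A_N$ at $f$ is at most $R$. Fatou's lemma gives
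$$\mathrm{MISE}(\tilde f_K,f)\le R\quad\text{for all finitely supported }f\in\mathcal F(L). \tag{13}$$
In particular $K\in\ell^2$.

*Step 2: localisation.* Put $K'(j)=K(j)\sum_xw(x)w(x-j)$. This kernel has finite support, and $0\le K'\le K$. Let $s$ be its mass. For $u(x)=w(x)e^{\mathrm i(\theta\cdot x+\phi)}$, we have $\|u\|=1$ and $\langle K*u,u\rangle=\hat K'(\theta)$. Therefore
$$\|K*u-u\|\ge|1-\hat K'(\theta)|. \tag{14}$$
Take $\theta=0$ and apply (13) to $g$. This gives
$$|1-s|\le\|w\|_1\sqrt R\le C/r. \tag{15}$$

*Step 3: an unfavourable pmf.* Let $\theta_0=\sqrt\delta/b$, let $e_1,\dots,e_d$ be the coordinate vectors, and put
$$y'=\max\{|1-\hat K'(\omega e_i)|/\omega^2:\ 1\le i\le d,\ \theta_0\le\omega\le2\theta_0\}.$$
Take a maximising pair $(i,\omega)$, and let $u$ be as in Step 2 with $\theta=\omega e_i$. By (11),
$$\|\Delta u\|\le\omega^2+C\omega/M+C/M^2\le(1+\delta)\omega^2.$$
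The difference $\|\Delta\operatorname{Re}u\|-\|\Delta\operatorname{Im}u\|$ changes sign when $\phi$ increases by $\pi/2$. Choose $\phi$ so that it vanishes. By (14), one of the two real functions $\operatorname{Re}u$ and $\operatorname{Im}u$, say $u_1$, satisfies
$$|u_1|\le w,\qquad\|\Delta u_1\|\le(1+\delta)\omega^2/\sqrt2,\qquad\|K*u_1-u_1\|\ge\omega^2y'/\sqrt2 .$$
Put $f_0=g\pm\sqrt2(1-4\delta)L\omega^{-2}u_1$. For one choice of sign, $\|K*f_0-f_0\|\ge(1-4\delta)Ly'$.

By (12), $\sqrt2L\omega^{-2}\|w\|_1\le C\delta^{-3/2}/r\le\delta$, so $|f_0-g|\le\delta g$. By (10), $\|\Delta f_0\|\le(1-\delta)L$. Hence $f=f_0/\|f_0\|_1$ belongs to $\mathcal F(L)$, and
$$\|K*f-f\|\ge(1-5\delta)Ly'.$$
Moreover $\|K*f\|^2\le2\|f\|^2+2R\le C\delta\Phi$. Now (1) and (13) give
$$nR\ge\|K'\|^2+(1-10\delta)\,ty'^2-C\delta\Phi. \tag{16}$$
In particular $ty'^2\le C\Phi$.

*Step 4: from frequencies to moments.* For real $l$, put
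$$q(l)=\frac1{\theta_0}\int_{\theta_0}^{2\theta_0}\frac{2(1-\cos\omega l)}{\omega^2}\,d\omega .$$
We claim that $q(l)\ge(1-C\delta)\min(l^2,\rho^2)$.

For $|l|\le\rho$, this follows from $2(1-\cos z)\ge z^2-z^4/12$ and $\theta_0^2\rho^2\le C\delta$. It extends to $\rho\le|l|\le1/\theta_0$ because $q$ increases on $[0,1/\theta_0]$. Finally, the mean of the cosine over an interval of length at least 1 is at most $2\sin(1/2)<1$. For $|l|\ge1/\theta_0$, we thus have $q(l)\ge\{1-2\sin(1/2)\}/(2\theta_0^2)\ge\rho^2$.

Next, for $\theta_0\le\omega\le2\theta_0$,
$$\sum_jK'(j)(1-\cos\omega j_i)=s-\operatorname{Re}\hat K'(\omega e_i)\le|1-s|+\omega^2y'.$$
Since $\min(|j|^2,\rho^2)\le\sum_i\min(j_i^2,\rho^2)$, the claim gives
$$y(K')\le(1+C\delta)\left(y'+|1-s|/\theta_0^2\right).$$
By (12), (15) and (9),
$$\sqrt t\,|1-s|/\theta_0^2\le C\delta^{-3/2}b^{-d/2}/r\le C\delta\sqrt\Phi .$$
Thus $t\,y(K')^2\le ty'^2+C\delta\Phi$. Combining (16), (3) and (15), we conclude that
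$$nR\ge\|K'\|^2+t\,y(K')^2-C\delta\Phi\ge(2s-1-C\delta)\Phi\ge(1-C\delta)\Phi.\qquad■$$

### A.3 Proof of Theorem 1: all estimators

We use a Gaussian prior, following Pinsker (1980), and the van Trees inequality, following Gill and Levit (1995) and Belitser and Levit (1995). The prior is built from a stationary field, so that all estimates are uniform in $b$.

*Step 1: the submodel.* Put $v=(1-c\lambda)_+/(c\lambda+\delta)$ and $\sigma^2=\int v$. By (2) and (9),
$$0\le v\le\frac1\delta,\qquad\int\lambda^2v\le t,\qquad\sigma^2\le\frac{Cb^{-d}}\delta,\qquad\int\frac v{1+v}=\frac{\Psi(t)}{1+\delta}. \tag{17}$$
Moreover $|\theta|\le C/b$ on the support of $v$.

Let $V$ be the operator on $\ell^2$ with multiplier $\sqrt v$, and let $\mathcal B$ be the support of $w$. Let $T$ be the restriction of the matrix of $V^2$ to $\mathcal B\times\mathcal B$. It is the covariance matrix on $\mathcal B$ of the stationary Gaussian field $Y$ with spectral density $v$. It is positive definite, because $v>0$ on an open set. Put
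$$\Sigma=T-\frac{Tww^\top T}{w^\top Tw},\qquad S=\Sigma^{1/2}.$$
Then $0\le\Sigma\le T$ as quadratic forms, $T-\Sigma$ has rank one, and $Sw=0$.

For $z\in\mathbb R^{\mathcal B}$ and $a=(1-4\delta)/\sqrt n$, define
$$f_z=(1-\delta)w^2+\delta g+a\,w\cdot(Sz),$$
where the last product is pointwise. The total mass of $f_z$ is one, since $Sw=0$. Consider the seminorms $N_1(z)=\|\Delta(w\cdot Sz)\|$ and $N_2(z)=\|Sz\|_\infty$. Suppose that
$$N_1(z)\le(1+2\delta)\sqrt t,\qquad N_2(z)\le\delta\sqrt n/\|w\|_1. \tag{18}$$
The second inequality gives $f_z\ge(1-\delta)w^2$. The first, together with (10), gives $\|\Delta f_z\|\le L$. So $f_z\in\mathcal F(L)$, and its support is $\mathcal B\subset\mathbb N^d$.

*Step 2: the constraints hold with high probability.* Let $Z$ be a standard Gaussian vector in $\mathbb R^{\mathcal B}$. Since $\Sigma\le T$, (11) and (17) give
$$\mathbb EN_1(Z)\le\{\mathbb E\|\Delta(wY)\|^2\}^{1/2}\le\sqrt t+\frac{C\sigma}{bM}\le(1+\delta)\sqrt t .$$
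For the same reason, the Lipschitz constant $\ell_1$ of $N_1$ satisfies
$$\ell_1\le\sup_{\|\xi\|=1}\|\Delta(w\cdot V\xi)\|\le C\delta^{-1/2}M^{-d/2}b^{-2}\le C\delta^{3/2}\sqrt t .$$

The Lipschitz constant of $N_2$ is at most $\sigma$. Moreover
$$\mathbb E\{(SZ)_x-(SZ)_y\}^2\le\mathbb E(Y_x-Y_y)^2\le C\sigma^2|x-y|^2/b^2.$$
For $0<\epsilon\le2$, the set $\mathcal B$ is therefore covered by $(Cr/\epsilon)^d$ balls of radius $\epsilon\sigma$ in the canonical metric of $SZ$. Dudley's entropy bound gives $\mathbb EN_2(Z)\le C\sigma\sqrt{\log r}$. On the other hand, $\delta\sqrt n/\|w\|_1\ge\delta^{-5/2}\sigma/C$.

Let $\Omega$ be the set of $z$ such that (18) holds on the closed unit ball centred at $z$. Recall that an $\ell$-Lipschitz function $N$ satisfies $\Pr\{N(Z)>\mathbb EN(Z)+u\}\le e^{-u^2/(2\ell^2)}$. The preceding estimates give
$$p:=\Pr(Z\notin\Omega)\le2e^{-1/(C\delta)}\le\delta^2.$$

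*Step 3: the prior and its information.* Put $\chi(z)=(1-\operatorname{dist}(z,\Omega))_+$. Let the prior density $\pi$ be proportional to $\chi^2$ times the standard Gaussian density. Then (18) holds on the support of $\pi$.

Almost everywhere, $\nabla\chi$ vanishes on $\Omega$ and has norm at most 1 elsewhere. For a unit vector $\alpha$, the information of the prior in the direction $\alpha$ is thus at most
$$\frac{\mathbb E\{2\partial_\alpha\chi(Z)-\chi(Z)\,\alpha^\top Z\}^2}{\mathbb E\chi(Z)^2}\le\frac{(1+2\sqrt p)^2}{1-p}\le1+C\delta .$$
The information of the sample in the same direction is
$$na^2\sum_{x\in\mathcal B}\frac{w(x)^2(S\alpha)_x^2}{f_z(x)}\le\alpha^\top\Sigma\alpha .$$
Let $\Xi=\nabla_z\log\{\pi(z)\prod_if_z(X_i)\}$. The likelihood score is centred given $z$. Under the joint law of $z$ and the sample, it follows that
$$\mathbb E\,\Xi\Xi^\top\le(1+C\delta)(I+\Sigma).$$

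*Step 4: the Bayes risk.* Let $\tilde f$ be any estimator and let $x\in\mathcal B$. The sample space $\mathcal B^n$ is finite, and $\pi$ is locally Lipschitz with Gaussian decay. Integration by parts therefore gives
$$\mathbb E[\{\tilde f(x)-f_z(x)\}\,\Xi]=a\,w(x)\,S\mathbf 1_x,$$
where $\mathbf 1_x$ is the coordinate vector of $x$. Take the scalar product with $(I+\Sigma)^{-1}S\mathbf 1_x$ and apply the Cauchy–Schwarz inequality. Summing over $x$ yields
$$n\,\mathbb E\|\tilde f-f_z\|^2\ge(1-C\delta)\sum_xw(x)^2\left[I-(I+\Sigma)^{-1}\right]_{xx}. \tag{19}$$

The matrix $(I+\Sigma)^{-1}-(I+T)^{-1}$ is positive semi-definite, with rank one and norm at most one. Replacing $\Sigma$ by $T$ thus changes the sum in (19) by at most $\|w\|_\infty^2\le C\delta\Psi(t)$. Finally,
$$[(I+T)^{-1}]_{xx}=\max_{\operatorname{supp}u\subset\mathcal B}\Big\{2u(x)-\int(1+v)|\hat u|^2\Big\}\le\int\frac1{1+v},$$
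because $u(x)\le\int|\hat u|$. By (17) and $\|w\|=1$, the right side of (19) is at least $(1-C\delta)\Psi(t)$. The maximal risk is at least the Bayes risk, which proves (5). ■

### A.4 Proof of Proposition 1

For an integer $k\ge1$, we have $\sum_jj^2(k^2-j^2)_+=k(k^2-1)(4k^2-1)/15$. By (2), the condition $\tau_{k+1}\le t<\tau_k$ is thus equivalent to $k<\rho\le k+1$.

In that case, $E_t$ is an even quadratic on $\{-k,\dots,k\}$ with mass one. Such a quadratic is determined by its variance, so $E_t=K_{k,h}$ with $m(E_t)=hk(k+1)/6$. The relation $2\beta=t\,m(E_t)$ becomes
$$\frac{15(1-h)}{(2k+1)(4k^2+4k-3)}=\frac{thk(k+1)}{12},$$
that is, $1-h=\gamma_kth$. Substituting $t=\tau_k$ and $t=\tau_{k+1}$ gives the stated range of $h$.

The corresponding variances fill the interval $((k^2-1)/5,\ k(k+2)/5]$, and these intervals partition $(0,\infty)$. If $h$ exceeds the stated range, $K_{k,h}$ therefore has the variance of some $E_t$ with a larger support. Lemma 1(i) gives $\|E_t\|<\|K_{k,h}\|$. ■

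### A.5 Proof of Theorem 2

(i) When $c\le1/(4d)$, equation (2) reads $2d/c-(4d^2+2d)=t$. So $c\le1/(4d)$ if and only if $t\ge t_d$. In that case $\hat P_t=1-c\lambda$, and $P_t$ is the pmf described in the statement, with $m(P_t)=c$. Lemma 1 gives
$$\Phi(t)\le\|P_t\|^2+tc^2=\Psi(t).$$
By (8), equality holds. By uniqueness in Lemma 1(i), $P_t=E_t$.

(ii) By (7) and Lemma 1,
$$\Phi(t)=\int\hat E_t^2+t\,m(E_t)^2\ge\int(1-m(E_t)\lambda)_+^2+t\,m(E_t)^2\ge\Psi(t).$$
Equality forces $m(E_t)=c$ and $|\hat E_t|=(1-c\lambda)_+$. If $t<t_d$, the last function vanishes on a non-empty open set. A non-zero trigonometric polynomial cannot do so.

(iii) We first prove that, for every $\varsigma\ge1/2$, there is a symmetric pmf $K$ with variance $\varsigma$ such that
$$\|K\|^2\le\frac65(20\varsigma)^{-1/2}\left(1+\frac1{28\varsigma}\right). \tag{20}$$
Choose $k$ with $(k^2-1)/5<\varsigma\le k(k+2)/5$, and let $K$ be the kernel $K_{k,h}$ of variance $\varsigma$. Put
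$$N=2k+1,\qquad\epsilon=N^{-2},\qquad z=20\varsigma/N^2-1,\qquad H=2-3z .$$
Then $-2/N-3\epsilon\le z\le2/N-3\epsilon$.

On $\{-k,\dots,k\}$, the function $j^2-(N^2-1)/12$ is orthogonal to the constants and has squared norm $N(N^2-1)(N^2-4)/180$. Decomposing $K$ accordingly, and using $(1-\epsilon)(1-4\epsilon)\ge1-5\epsilon$, we get
$$N\|K\|^2=1+\frac{(H-5\epsilon)^2}{20(1-\epsilon)(1-4\epsilon)}\le1+\frac{H^2}{20}+\epsilon\,\frac{H(H-2)+5\epsilon}{4(1-5\epsilon)}.$$
Taylor's formula gives $1+H^2/20\le\frac65(1+z)^{-1/2}+\frac38z_+^3$. Also $z_+^3\le\epsilon(2-3/N)^3/N\le9\epsilon/16$. So (20) follows from
$$\frac{27}{128}\mathbf 1_{z\ge0}+\frac{H(H-2)+5\epsilon}{4(1-5\epsilon)}\le\frac67(1+z)^{-3/2}. \tag{21}$$

- If $z\ge0$, then $z\le1/3$, $H(H-2)\le0$ and $\epsilon\le1/9$. The left side of (21) is at most $27/128+5/16<0.53$. The right side is at least $(6/7)(3/4)^{3/2}>0.55$.
- If $z=-u<0$, then $N\ge5$, because $\varsigma\ge1/2$. Hence $u\le0.52$ and $\epsilon\le1/25$. The left side is at most $\frac5{16}(\frac15+6u+9u^2)$. The right side is at least $\frac67(1+\frac32u+\frac{15}8u^2)$. The difference of these bounds is $(89-66u-135u^2)/112>0$.

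This proves (20).

By (i), we may assume $t<2$, so that $c>1/4$. The substitution $u=2\sin(\theta/2)$ gives
$$\|P_t\|^2=\frac1{2\pi}\int_{|u|\le c^{-1/2}}\frac{(1-cu^2)^2}{\sqrt{1-u^2/4}}\,du\ge\frac8{15\pi\sqrt c}\left(1+\frac1{56c}\right),$$
where we used $(1-u^2/4)^{-1/2}\ge1+u^2/8$. Apply (20) with $\varsigma=2c\sqrt\kappa$. Since $\kappa^{5/4}=9\pi/(8\sqrt{10})$ and $\kappa>1$, we obtain $\|K\|^2<\kappa\|P_t\|^2$. Moreover $m(K)^2=\kappa c^2$. Lemma 1 gives $\Phi(t)<\kappa\Psi(t)$.

As $t\to0$, Riemann sums in (2) give $\rho^5\sim15/t$ and $\Phi\sim3/(4\rho)$. Using $\lambda\sim\theta^2$ near zero, we also get $c^{-5/2}\sim15\pi t/2$ and $\Psi\sim2/(3\pi\sqrt c)$. Hence $(\Phi/\Psi)^5\to(9\pi/8)^4/100$. ■

### A.6 Proof of Theorem 3

*Step 1: the projection.* Let $p=\tilde K*\tilde f_D\in\ell^2$. Its transform is continuous and equals 1 at the origin. The Fejér means of $\sum_xp(x)$ therefore tend to 1, and so $\sum_xp(x)_+\ge1$. By continuity and monotone convergence, some $\nu\ge0$ satisfies $\sum_x(p(x)-\nu)_+=1$.

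We have $p-\tilde f^{\,\star}\le\nu$, with equality where $\tilde f^{\,\star}>0$. For every pmf $f$, it follows that $\langle p-\tilde f^{\,\star},f-\tilde f^{\,\star}\rangle\le0$, and hence $\|\tilde f^{\,\star}-f\|\le\|p-f\|$. It remains to bound $\mathbb E\|p-f\|^2$. Fix $f\in\mathcal F(L)$, take $n$ large, and put $\zeta=\tilde f_D-f$.

*Step 2: the case $\|\Delta f\|>n^{-1/4}$.* If $\tilde K=P_\infty$, then $p-f=\zeta$. Otherwise $\tilde K=P_\tau$ with $\tau\le1/\eta$. Then $c_\tau\ge\eta/C$, so $1-\hat P_\tau\ge\eta\lambda/C$. Also $\|p-\tilde f_D\|^2\le U_{P_\infty}=2/n$. Hence
$$\|\Delta\tilde f_D\|\le C/(\eta\sqrt n)\le n^{-1/4}/2,$$
which forces $\|\zeta\|\ge n^{-1/4}/(8d)$. In both cases $\|p-f\|\le(1+Cn^{-1/4})\|\zeta\|$. We conclude with $\mathbb E\|\zeta\|^2\le1/n$ and (8), since $nL^2>\sqrt n$.

*Step 3: the case $\|\Delta f\|\le n^{-1/4}$.* As $\Psi$ is non-decreasing, we may assume $L\le n^{-1/4}$. Put $t=nL^2$, and for $K\in\mathcal K$ put
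$$B_K=\|K*f-f\|,\qquad R_K=B_K^2+\|K\|^2/n .$$
Let $K_0=P_{t_0}$, where $t_0$ is the smallest grid value that is at least $t$. We use the subscript 0 for quantities attached to $K_0$.

The grid extends below $e^{-2/\eta}\le t$. So either $t_0\le(1+\eta)t$, or $t>1/\eta$ and $t_0=\infty$. By (6) and (8),
$$R_0\le(1+C\eta)\Psi(t)/n. \tag{22}$$

Splitting $\int|\hat f|^2$ at the level $\lambda=L^{4/(d+4)}$ gives $\|f\|^2\le CL^{2d/(d+4)}\le Cn^{-1/10}b^{-d}$. By (9),
$$\epsilon:=\|f\|/\|K_0\|\le Cn^{-1/20}=C\eta^5 .$$

For a real even $G$ with bounded transform, put $Q(G)=\langle G*\zeta,\zeta\rangle-G(0)/n$. Expand $Q(G)$ as a double sum over the observations. The diagonal part, after subtraction of $G(0)/n$, is bounded by $3\|G\|\|f\|/n$. The rest is a degenerate U-statistic whose kernel has second moment at most $\mathbb EG(X_1-X_2)^2\le\|G\|^2\|f\|^2$. Thus
$$\mathbb EQ(G)^2\le C\|G\|^2\|f\|^2/n^2. \tag{23}$$
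For a real $v\in\ell^2$ whose transform is supported on a set of measure $\mu$, we have $\|v\|_\infty\le\sqrt\mu\,\|v\|$. Therefore
$$\mathbb E\langle v,\zeta\rangle^2\le\frac1n\sum_xf(x)v(x)^2\le\frac{\sqrt\mu\,\|f\|\,\|v\|^2}n. \tag{24}$$

Direct expansion gives
$$\Gamma_K:=\|K*\tilde f_D-f\|^2-R_K=2\langle K*(K*f-f),\zeta\rangle+Q(K*K),$$
$$U_K-R_K=\|\zeta\|^2+2\langle v_K,\zeta\rangle+Q(K*K-2K),\qquad\hat v_K=(1-\hat K)^2\hat f .$$
Put $\Gamma'_K=(U_K-R_K)-(U_0-R_0)$. The transforms of the kernels in $\mathcal K$ take values in $[0,1]$ and are pointwise ordered. Hence each of $\Gamma_K$ and $\Gamma_K'$ has the form $2\langle v,\zeta\rangle+Q(G)$, with
$$\|G\|\le3(\|K\|+\|K_0\|),\qquad\|v\|\le\max(B_K,B_0),\qquad\mu\le C\max(\|K\|,\|K_0\|)^2 .$$
The bound on $\mu$ comes from (9).

If $\hat K\le\hat K_0$, the right side of (24) is at most $C\epsilon\|K_0\|^2B_K^2/n$. If $\hat K\ge\hat K_0$, it is at most $C\epsilon\|K\|^2B_0^2/n$. Together with (23), this gives
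$$\mathbb E(|\Gamma_K|+|\Gamma_K'|)^2\le C\epsilon R_0(R_K+R_0).$$
Let
$$\Lambda=\max_{K\in\mathcal K}\{|\Gamma_K|+|\Gamma'_K|-\eta(R_K+R_0)\}_+ .$$
Using $(x-y)_+\le x^2/(4y)$ for $y>0$, and $|\mathcal K|\le3\eta^{-3}$, we get $\mathbb E\Lambda\le C\epsilon\eta^{-4}R_0\le C\eta R_0$.

Since $U_{\tilde K}\le U_0$, we have $R_{\tilde K}-R_0\le\eta(R_{\tilde K}+R_0)+\Lambda$. Likewise $\|p-f\|^2\le R_{\tilde K}+\eta(R_{\tilde K}+R_0)+\Lambda$. Hence $\mathbb E\|p-f\|^2\le(1+C\eta)R_0$, and (22) completes the proof. ■
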